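\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\UF}{\mathrm{UnFairness}}
\newcommand{\Po}{\Pi_{\mathrm{o}}}
\newcommand{\Poh}{\widehat{\Pi}_{\mathrm{o}}}
\newcommand{\Vh}{\widehat{\mathcal{V}}_n}

\title{A Short Proof of the Regret Bound\\ for Fair Policy Targeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who wants the fairest Pareto efficient treatment rule has to estimate both efficiency and fairness from data. Viviano and Bradic showed that this costs an excess unfairness of order $\sqrt{v/n}$, with $n$ observations and a policy class of VC dimension $v$. This paper gives a short proof of their theorem. We reveal the treatment decisions of a maximizing rule one at a time, in random order, and apply the Cauchy--Schwarz inequality to two martingales. This replaces both the packing bound for VC classes and Dudley's entropy integral. A single identity then handles the estimated nuisance functions for all three notions of unfairness. The only results quoted are Sauer's lemma and the bounded difference inequality.
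\end{abstract}

\noindent{\it Keywords:} Treatment Choice, Fairness, Pareto Frontier, Regret, VC Dimension.

\section{Introduction}

A treatment rule that raises average welfare can distribute its benefits very unequally between groups. \citet{vb}, henceforth VB, propose to choose the least unfair rule on the Pareto frontier of the groups' welfares. Their main result (Theorem 4.4, with a general form in Theorem 4.3) bounds the price of making this choice from a sample.\footnote{We use the numbering of the June 2022 version of arXiv:2005.12395. VB's lower bound and computational results are separate statements, which we do not revisit.} With probability $1-2\gamma$, the unfairness of the estimated rule exceeds the least unfairness on the frontier by at most a constant times
\[
\sqrt{v/n}+\sqrt{\log(2/\gamma)/n}.
\]

The difficulty is to estimate welfare at this rate, with no factor of $\log n$, uniformly over the policy class. VB compare the estimated welfare with an oracle version that knows the nuisance functions. For each group and treatment arm, this produces three empirical processes and a product of empirical norms. Each process is bounded by Dudley's entropy integral, whose evaluation in turn needs a packing bound for VC classes.

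This paper removes the oracle comparison, the entropy integral and the packing bound. The main step is a direct proof that the Rademacher sum of a VC class has expected maximum at most $4\sqrt{vn}$ (Lemma \ref{lem:vc}). Take the rule that best matches a vector of random signs, and reveal its decisions in random order. By Sauer's lemma, the first $k$ decisions have little entropy. This has two consequences: they say little about the signs, and they leave little uncertainty about the rule's other decisions. The Cauchy--Schwarz inequality combines the two.

We apply this bound to the estimated score itself, holding the training folds fixed. What remains is an explicit bias and the error of a sample frequency. The regret bound follows deterministically. The two results that we quote are also needed by the earlier proof, so nothing is imported in exchange for what is removed.

Sections \ref{sec:decision} and \ref{sec:est} recall the decision problem and the estimator. Section \ref{sec:theory} states the guarantees, and Section \ref{sec:concl} concludes. Appendix \ref{app:proofs} holds the entire proof. Appendix \ref{app:details} settles two points of interpretation in VB's statement.

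\subsection{Related Literature}

Regret bounds over VC classes of treatment rules go back to \citet{kt}, and to \citet{aw} for doubly robust scores. The decision problem, the estimator and the theorems below are VB's, as is the plan of showing first that the estimated frontier contains the true one. \citet{kim} follow that plan under network interference, with covering-number conditions on the policy class. Conditioning on the training folds and the product form of the bias are standard \citep{dml}. Studying the learning problem at the fitted nuisance functions is the viewpoint of \citet{fs}.

The rate $\sqrt{v/n}$ for VC classes is classical. It is obtained by combining chaining with a packing bound \citep{dudley,haussler}; see \citet{alon} for a recent account. The elementary treatment of \citet{cm} keeps both steps. \citet{asadi} and \citet{hafez} develop chaining with mutual information. The closest argument that we know is that of \citet{zou}, who approximates the Rademacher maximizer by its conditional means. His filtration is generated by covers, which have to be constructed and counted first. Ours is generated by coordinates.

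The two entropy estimates in Lemma \ref{lem:vc} are known separately. The first is the level-one inequality of Boolean analysis \citep{talagrand}, which is close to the bound on selection bias of \citet{rz}. The second is the comparison of prediction error with information gain, which \citet{hks} combine with Sauer's lemma. Revealing random coordinates also underlies the pinning lemmas of \citet{montanari} and \citet{rt}. Our contribution is to pair the two estimates along one filtration, which we have not seen done before. The martingale plays the part of a chain, but it needs no nets, no choice of scales and no union bound over scales.

\section{Welfare and Fairness}\label{sec:decision}

We observe i.i.d.\ copies $Z_1,\dots,Z_n$ of $Z=(Y,D,X,S)$. Here $X$ collects covariates, $S\in\{0,1\}$ is the sensitive attribute, $D\in\{0,1\}$ is the treatment, and $Y=Y(D)$ is the outcome. Let
\begin{gather*}
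p_s=\Prob(S=s),\qquad e(x,s)=\Prob(D=1\mid X=x,S=s),\\
m_{d,s}(x)=\E[Y(d)\mid X=x,S=s].
\end{gather*}

\begin{ass}[Unconfoundedness]\label{ass:unconf}
Each $Y(d)$ is independent of $D$ given $(X,S)$.
\end{ass}

A rule $\pi\in\Pi$ treats an individual with probability $\pi(x,s)\in[0,1]$. Welfare and the three notions of unfairness below are built from \emph{six group averages}: for $s,a\in\{0,1\}$,
\begin{equation}\label{eq:six}
\begin{aligned}
W_{s,a}(\pi)&=\E\big[(Y(1)-Y(0))\,\pi(X,a)\mid S=s\big],\\
T_s(\pi)&=\E\big[\pi(X,s)\mid S=s\big].
\end{aligned}
\end{equation}
The welfare of group $s$ is $W_s=W_{s,s}$. The planner minimizes a criterion $\UF(\pi)$ over the frontier
\begin{equation}\label{eq:frontier}
\Po=\bigcup_{\alpha\in[0,1]}\ \arg\max_{\pi\in\Pi}\big\{\alpha W_0(\pi)+(1-\alpha)W_1(\pi)\big\}.
\end{equation}
This is the set in VB's Equation (3), enlarged by the weights $0$ and $1$. A larger set makes the guarantees stronger.\footnote{VB also describe the frontier as the set of undominated rules. For convex $\Pi$, every undominated rule lies in \eqref{eq:frontier}, by separation of convex sets. For general $\Pi$ this can fail, and Example \ref{ex:frontier} shows that the regret bound is then false for the undominated set. VB's proof of the bound works with the weighted maximizers.}

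\section{Estimation}\label{sec:est}

Split the sample into $K\ge2$ fixed nonempty folds $\mathcal I_1,\dots,\mathcal I_K$, whose sizes $n_k$ differ by at most one. For fold $k$, the functions $\hat m_{d,s}$ and $\hat e$ are fitted on the other folds. The estimate $\hat p_s$ is the frequency of $S=s$ in the other folds, truncated if necessary to the interval $[\delta,1-\delta]$ of Assumption \ref{ass:overlap}. The full-sample frequency may be used in its place. We suppress the dependence of these estimates on $k$.

The doubly robust score is\footnote{The score displayed in VB's Section 3 has $e$ in the denominator for both arms. We use $1-e$ for the control arm, as their appendix does.}
\[
\hat\psi_s(Z)=\hat m_{1,s}(X)-\hat m_{0,s}(X)
+\frac{D\,(Y-\hat m_{1,s}(X))}{\hat e(X,s)}
-\frac{(1-D)(Y-\hat m_{0,s}(X))}{1-\hat e(X,s)} .
\]
We estimate $W_{s,a}$ by
\[
\widehat W_{s,a}(\pi)=\frac1n\sum_{k=1}^K\sum_{i\in\mathcal I_k}\frac{1\{S_i=s\}}{\hat p_s}\,\hat\psi_s(Z_i)\,\pi(X_i,a),
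\]
and write $\widehat W_s=\widehat W_{s,s}$. The estimator $\widehat T_s$ is the same expression with $a=s$ and with $1$ in place of $\hat\psi_s$.

Take the grid $\alpha_j=j/(N+1)$, $1\le j\le N=\lceil\sqrt n\rceil$. We use only that every $\alpha\in[0,1]$ is within $1/\sqrt n$ of a grid point. Set $\widehat F_j=\alpha_j\widehat W_0+(1-\alpha_j)\widehat W_1$. The estimated frontier with slack $\lambda$ is
\[
\Poh(\lambda)=\Big\{\pi\in\Pi:\ \widehat F_j(\pi)\ge\sup_{\Pi}\widehat F_j-\frac{\lambda}{\sqrt n}\ \text{ for some } j\Big\}.
\]
Given an estimator $\Vh$ of $\UF$, VB's rule $\hat\pi_\lambda$ is any minimizer of $\Vh$ over $\Poh(\lambda)$.

\section{Theoretical Analysis}\label{sec:theory}

Let $\gamma\in(0,1)$. Each assumption below follows from VB's assumption with the same number.

\begin{ass}[Policy class]\label{ass:vc}
(A) For each $y\in(0,1)$, the sets $\{\pi>y\}$, $\pi\in\Pi$, form a class of VC dimension at most $v$. (B) Every rule is the pointwise limit of a sequence from a fixed countable subset of $\Pi$.
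\end{ass}

For deterministic rules, (A) is the usual VC condition. For probabilistic rules, it holds whenever the VC-subgraph dimension is at most $v$. Condition (B) is pointwise measurability, and it makes the suprema of our empirical processes measurable.

\begin{ass}[Overlap and bounded outcomes]\label{ass:overlap}
For some $\delta\in(0,1/2)$ and $M\ge1$, almost surely $p_s,\,e(X,s)\in[\delta,1-\delta]$ and $|Y(d)|\le M$ for all $s,d$.
\end{ass}

Let $\|\cdot\|$ be the $L^2$ norm over a new draw of $X$, with the estimates held fixed. Define
\[
u_s(x)=\frac1{\hat p_s\hat e(x,s)}-\frac1{p_se(x,s)},\qquad
r_n=\max_{k,d,s}\ \|\hat m_{d,s}-m_{d,s}\|\,\|u_s\| .
\]

\begin{ass}[Nuisance estimates]\label{ass:dr}
(i) Almost surely $|\hat m_{d,s}|\le M$ and $\hat e(X,S)\in[\delta,1-\delta]$. (ii) $\Prob(r_n>A/\sqrt n)\le\gamma/2$ for some $A<\infty$ that does not depend on $n$.
\end{ass}

\begin{rem}[Relation to VB's rate condition]\label{rem:rate}
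VB assume that the out-of-sample mean squares of $\hat m_{d,s}-m_{d,s}$ and of $u_s$ are $\mathcal O(n^{-1/2})$ or smaller. The concentration step in their Lemma A.3 uses this with the estimates held fixed. In that case $r_n\le A/\sqrt n$ always, so (ii) holds with \emph{one $A$ for all $\gamma$}, and the constants below do not depend on $\gamma$.

One could also read the mean squares as averaged over the training data. Then $\E r_n\le A'/\sqrt n$ for a constant $A'$, by Cauchy--Schwarz and a sum over the $4K$ triples $(k,d,s)$. Markov's inequality gives (ii) with $A=2A'/\gamma$. Our theorems therefore cover this reading too, with constants that depend on $\gamma$ but not on $n$. Example \ref{ex:rate} shows that dependence on $\gamma$ is then unavoidable. \qed
\end{rem}

In the theorems, $\underline b$ and $c_0$ are finite constants that depend only on $(M,\delta,K,A)$, and the slack is any number satisfying
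\begin{equation}\label{eq:lambda}
\lambda\ge\underline b\,\big(\sqrt v+\sqrt{\log(2/\gamma)}\big).
\end{equation}

\subsection{Coverage of the Pareto Frontier}

The first result is VB's Theorem 4.2.

\begin{thm}\label{thm:frontier}
Under Assumptions \ref{ass:unconf} and \ref{ass:vc}--\ref{ass:dr} and condition \eqref{eq:lambda}, we have $\Po\subseteq\Poh(\lambda)$ with probability at least $1-\gamma$.
\end{thm}

\subsection{General Notions of Unfairness}

Coverage gives a regret bound for any criterion that can be estimated uniformly.

\begin{ass}\label{ass:high}
For some $\eta>0$ and $\mathcal K(\Pi,\gamma)<\infty$, the bound $\sup_\Pi|\Vh-\UF|\le\mathcal K(\Pi,\gamma)n^{-\eta}$ holds with probability at least $1-\gamma$.
\end{ass}

\begin{thm}\label{thm:general}
Under Assumptions \ref{ass:unconf} and \ref{ass:vc}--\ref{ass:high} and condition \eqref{eq:lambda}, with probability at least $1-2\gamma$,
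\[
\UF(\hat\pi_\lambda)-\inf_{\pi\in\Po}\UF(\pi)\le 2\,\mathcal K(\Pi,\gamma)\,n^{-\eta}.
\]
\end{thm}

This is VB's Theorem 4.3, without its additional term of order $1/\sqrt n$.

\subsection{Regret for Three Notions of Unfairness}

\begin{defn}\label{def:three}
Prediction disparity, welfare disparity and the incentive compatibility criterion are, respectively,
\[
\mathcal C=T_0-T_1,\qquad \mathcal D=W_0-W_1,\qquad \mathcal I=W_{0,1}+W_{1,0}-W_0-W_1 .
\]
Each is estimated by substituting the estimators of Section \ref{sec:est}.
\end{defn}

\begin{thm}[Regret bound]\label{thm:main}
Let $\UF$ be $\mathcal C$, $\mathcal D$ or $\mathcal I$, or the absolute value of one of them, and let $\Vh$ be the corresponding estimator. Under Assumptions \ref{ass:unconf} and \ref{ass:vc}--\ref{ass:dr} and condition \eqref{eq:lambda}, with probability at least $1-\gamma$,
\[
\UF(\hat\pi_\lambda)-\inf_{\pi\in\Po}\UF(\pi)\le c_0\sqrt{\frac vn}+c_0\sqrt{\frac{\log(2/\gamma)}n}.
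\]
\end{thm}

This is VB's Theorem 4.4. A single event serves for all the criteria and all admissible $\lambda$.

\section{Conclusion}\label{sec:concl}

The regret bound for fair policy targeting reduces to the uniform estimation of six group averages. Their sampling error can be bounded directly from Sauer's lemma, by following what a maximizing rule reveals one decision at a time. The argument gives a small explicit constant for this error. Whether it can guide the choice of the slack $\lambda$ in applications is a question for further work.

\appendix

\section{Main Proofs}\label{app:proofs}

Logarithms are natural, and $|\cdot|$ is the Euclidean norm. We use two classical facts.

\medskip\noindent\emph{Sauer's lemma} \citep{sauer}. If $1\le v\le k$, a subset of $\{0,1\}^k$ of VC dimension at most $v$ has at most $\sum_{i\le v}\binom ki\le\exp\{v+v\log(k/v)\}$ elements.

\medskip\noindent\emph{Bounded difference inequality} \citep{mcd}. If $G$ is a function of $n$ independent variables, and changing one of them changes $G$ by at most $c$, then $\Prob\big(G>\E G+c\sqrt{nt/2}\big)\le\exp(-t)$ for $t>0$.

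\subsection{Auxiliary Lemmas}

\begin{lem}\label{lem:vc}
Let $\mathcal H\subseteq\{0,1\}^n$ be nonempty, with VC dimension at most $v$. Let $\xi_i=\sigma_iw_i$, where $w\in[-1,1]^n$ is fixed and the $\sigma_i$ are independent uniform signs. Then
\[
\E\max_{h\in\mathcal H}\langle\xi,h\rangle\le4\sqrt{vn}.
\]
\end{lem}

\begin{proof}
If $v=0$, then $\mathcal H$ is a single point and both sides vanish. Otherwise, let $h=h(\sigma)$ be a maximizer, and let $J=(J_1,\dots,J_n)$ be a uniformly random ordering of the coordinates, independent of $\sigma$. Given $J$, the values of $h_{J_1},\dots,h_{J_k}$ partition the sign vectors into cells. Let $q_k$ be the probability of the cell that contains $\sigma$, and let $\xi^k$ and $h^k$ be the averages of $\xi$ and $h$ over that cell. These averages are martingales for the filtration $\mathcal F_k$ generated by $(J,h_{J_1},\dots,h_{J_k})$, with $\xi^0=0$ and $h^n=h$.

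Put $H_k=\E\log(1/q_k)$, so that $H_0=0$. Given $J$, the mean of $1/q_k$ is the number of cells. Jensen's inequality and Sauer's lemma therefore give $H_k\le L(k)$, where $L$ is the increasing function
\[
L(t)=t\quad(0\le t\le v),\qquad L(t)=v+v\log(t/v)\quad(t>v).
\]

\emph{Step 1: little is learned about $\xi$.} Fix $J$. If $\xi$ has average $z$ over a cell $C$ of probability $q$, then
\[
\exp(|z|^2)\le\E\big[\exp\langle z,\xi\rangle\mid C\big]\le\frac1q\prod_i\cosh(z_iw_i)\le\frac1q\exp(|z|^2/2).
\]
Hence $|z|^2\le2\log(1/q)$, and averaging gives
\begin{equation}\label{eq:step1}
\E|\xi^k|^2\le2H_k .
\end{equation}

\emph{Step 2: little remains unknown about $h$.} Write $\theta=h^{k-1}$. Given $\mathcal F_{k-1}$, the ratio $q_k/q_{k-1}$ equals $\theta_{J_k}$ with probability $\theta_{J_k}$, and $1-\theta_{J_k}$ otherwise. Since $\log(1/x)\ge1-x$,
\[
H_k-H_{k-1}\ge\E[1-q_k/q_{k-1}]=2\,\E[\theta_{J_k}(1-\theta_{J_k})].
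\]
The vector $\theta$ depends only on $(\sigma,J_1,\dots,J_{k-1})$. Given these, $J_k$ takes each unrevealed index with probability at least $1/n$, and $\theta_i(1-\theta_i)=0$ at each revealed index. Therefore
\begin{equation}\label{eq:step2}
H_k-H_{k-1}\ge\frac2n\,\E\sum_i\theta_i(1-\theta_i)=\frac2n\,\E|h-h^{k-1}|^2 .
\end{equation}

\emph{Step 3: Cauchy--Schwarz.} Let $a_k=\E|\xi^k-\xi^{k-1}|^2$ and $b_k=\E|h^k-h^{k-1}|^2$. Martingale increments at different times are orthogonal. Thus
\[
\E\langle\xi,h\rangle=\E\langle\xi^n,h^n\rangle=\sum_{k=1}^n\E\langle\xi^k-\xi^{k-1},h^k-h^{k-1}\rangle\le\sum_{k=1}^n\sqrt{a_kb_k},
\]
and \eqref{eq:step1} and \eqref{eq:step2} give, for each $\ell\le n$,
\[
\sum_{k\le\ell}a_k\le2H_\ell,\qquad
\sum_{k\le\ell}k\,b_k\le\sum_{k\le\ell}\sum_{j=k}^nb_j=\sum_{k\le\ell}\E|h-h^{k-1}|^2\le\frac n2H_\ell .
\]
By Cauchy--Schwarz, $\sum_{k\le\ell}\sqrt{k\,a_kb_k}\le\sqrt n\,H_\ell\le\sqrt n\,L(\ell)$. Finally, $k^{-1/2}=\frac12\int_k^\infty t^{-3/2}dt$, so
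\[
\sum_{k=1}^n\sqrt{a_kb_k}=\frac12\int_0^\infty\sum_{k\le\min(t,n)}\sqrt{k\,a_kb_k}\ \frac{dt}{t^{3/2}}
\le\frac{\sqrt n}2\int_0^\infty\frac{L(t)}{t^{3/2}}\,dt=4\sqrt{vn}.
\]
The last integral is $2\sqrt v$ over $(0,v)$ and $6\sqrt v$ over $(v,\infty)$.
\end{proof}

Below, $Pf$ is the mean of $f(Z)$ over a new observation, with $f$ held fixed.

\begin{lem}\label{lem:dev}
Let Assumption \ref{ass:vc} hold. Fix $a\in\{0,1\}$ and a measurable $g$ with $|g(Z)|\le B$ almost surely, and set $f_\pi(Z)=g(Z)\pi(X,a)$. For $t>0$, with probability at least $1-2\exp(-t)$,
\[
\sup_{\pi\in\Pi}\Big|\frac1n\sum_{i=1}^nf_\pi(Z_i)-Pf_\pi\Big|\le B\,\frac{8\sqrt v+\sqrt{2t}}{\sqrt n}.
\]
\end{lem}

\begin{proof}
Rescale so that $B=1$, and let $G=\sup_\pi\sum_i(f_\pi(Z_i)-Pf_\pi)$. Take an independent copy $(Z_i')$ of the sample. By Jensen's inequality and the symmetry of each pair $(Z_i,Z_i')$,
\[
\E G\le\E\sup_\pi\sum_i\sigma_i\big(f_\pi(Z_i)-f_\pi(Z_i')\big)\le2\,\E\sup_\pi\sum_i\sigma_if_\pi(Z_i).
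\]
Fix the sample. Since $\pi=\int_0^1 1\{\pi>y\}\,dy$, the last supremum is at most
\[
\int_0^1\max_\pi\sum_i\sigma_i\,g(Z_i)\,1\{\pi(X_i,a)>y\}\,dy .
\]
Lemma \ref{lem:vc}, applied for each $y$ with $w_i=g(Z_i)$, gives $\E G\le8\sqrt{vn}$. Changing one observation changes $G$ by at most $2$, so $G\le8\sqrt{vn}+\sqrt{2nt}$ except with probability $\exp(-t)$. The same holds with $-g$ in place of $g$.
\end{proof}

\begin{lem}\label{lem:six}
Let Assumptions \ref{ass:unconf} and \ref{ass:vc}--\ref{ass:dr} hold. There is a constant $c_1$, depending only on $(M,\delta,K,A)$, such that with probability at least $1-\gamma$ all six averages $Q$ in \eqref{eq:six} satisfy
\begin{equation}\label{eq:event}
\sup_{\Pi}|\widehat Q-Q|\le\varepsilon_n:=c_1\,\frac{\sqrt v+\sqrt{\log(2/\gamma)}}{\sqrt n}.
\end{equation}
\end{lem}

\begin{proof}
Fix $Q$ and a fold $k$. Take $g=1\{S=s\}\hat\psi_s$ if $Q=W_{s,a}$. Take $g=1\{S=s\}$ and $a=s$ if $Q=T_s$. In both cases $|g|\le3M/\delta$ and $|Q|\le2M$. Drop the subscript $s$, and let $P_k$ denote the average over fold $k$. Then $\widehat Q=\sum_k(n_k/n)\widehat Q_k$, where $\widehat Q_k(\pi)=P_kf_\pi/\hat p$, and
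\begin{equation}\label{eq:split}
\hat p\,\big(\widehat Q_k(\pi)-Q(\pi)\big)=(P_k-P)f_\pi+\big(Pf_\pi-p\,Q(\pi)\big)+(p-\hat p)\,Q(\pi).
\end{equation}

The middle term vanishes for $T_s$. For $W_{s,a}$, unconfoundedness gives, with the estimates held fixed,
\[
\E[\hat\psi\mid X,S=s]-(m_1-m_0)=(\hat e-e)\Big(\frac{\hat m_1-m_1}{\hat e}+\frac{\hat m_0-m_0}{1-\hat e}\Big).
\]
Moreover $\delta|\hat e-e|\le|p\hat e-pe|\le|\hat p\hat e-pe|+|\hat p-p|\le|u|+|\hat p-p|$. By Cauchy--Schwarz, for every $\pi$,
\[
|Pf_\pi-p\,Q(\pi)|\le\delta^{-2}\big(2r_n+4M|\hat p-p|\big).
\]

Given the other folds, $g$ is a fixed function, so Lemma \ref{lem:dev} applies to fold $k$. Also, $\hat p$ is a frequency in at least $n/3$ observations, so the bounded difference inequality applies to it; truncation can only bring it closer to $p$. Hence, except with probability $4\exp(-t)$,
\[
\sup_\pi|(P_k-P)f_\pi|\le\frac{3M}\delta\,\frac{8\sqrt v+\sqrt{2t}}{\sqrt{n_k}}
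\qquad\text{and}\qquad
|\hat p-p|\le\sqrt{\frac{3t}{2n}} .
\]
Take $t=\log(48K/\gamma)$. With probability at least $1-\gamma$, these bounds hold for all $6K$ pairs $(Q,k)$ and $r_n\le A/\sqrt n$. Divide \eqref{eq:split} by $\hat p\ge\delta$ and average over the folds, using $\sum_k\sqrt{n_k}\le\sqrt{Kn}$. This yields
\[
\sup_\Pi|\widehat Q-Q|\le c\,(\sqrt v+\sqrt t+A)/\sqrt n,
\]
where $c$ depends only on $(M,\delta,K)$. The claim follows because $t=\log(24K)+\log(2/\gamma)$ and $\log(2/\gamma)\ge\log2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:frontier}}

Work on the event \eqref{eq:event}. Let $\pi\in\Po$ maximize $F=\alpha W_0+(1-\alpha)W_1$, and choose $j$ with $|\alpha_j-\alpha|\le1/\sqrt n$. Since $|W_0-W_1|\le4M$, we have $|\widehat F_j-F|\le\rho:=\varepsilon_n+4M/\sqrt n$ on $\Pi$. Therefore
\[
\widehat F_j(\pi)\ge F(\pi)-\rho=\sup_\Pi F-\rho\ge\sup_\Pi\widehat F_j-2\rho .
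\]
Set $\underline b=2c_1+10M$. As $\sqrt{\log2}>4/5$, condition \eqref{eq:lambda} gives $\lambda/\sqrt n\ge2\rho$. Hence $\pi\in\Poh(\lambda)$. \qed

\subsection{Proof of Theorems \ref{thm:general} and \ref{thm:main}}

Let $\Delta=\sup_\Pi|\Vh-\UF|$. On the event \eqref{eq:event}, every $\pi\in\Po$ lies in $\Poh(\lambda)$, so
\[
\UF(\hat\pi_\lambda)\le\Vh(\hat\pi_\lambda)+\Delta\le\Vh(\pi)+\Delta\le\UF(\pi)+2\Delta .
\]
Theorem \ref{thm:general} follows by intersecting with the event of Assumption \ref{ass:high}. Each criterion in Theorem \ref{thm:main} is a signed sum of at most four of the six averages, or the absolute value of such a sum. So \eqref{eq:event} itself gives $\Delta\le4\varepsilon_n$, and Theorem \ref{thm:main} holds with $c_0=8c_1$. \qed

\section{Details on the Statement}\label{app:details}

VB's wording allows two stronger readings of the regret bound. The following examples show that both are false. They play no part in the proof.

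\begin{exmp}[The benchmark cannot include all undominated rules]\label{ex:frontier}
Let $X,S,D$ be independent fair bits, let $Y(d)=dX$, and take $\hat m=m$ and $\hat e=e$. Let $\Pi$ consist of
\[
\pi_1=1\{x=s\},\qquad \pi_2=1\{x\ne s\},\qquad \pi_3=x/4+(1-x)s .
\]
Their welfare pairs $(W_0,W_1)$ are $(0,\frac12)$, $(\frac12,0)$ and $(\frac18,\frac18)$, so none is dominated. Their prediction disparities are $0$, $0$ and $-\frac12$. For every weight $\alpha$, the weighted welfare of $\pi_3$ is at least $\frac18$ below the maximum. For fixed $\lambda$, it follows that $\pi_3\notin\Poh(\lambda)$ with probability tending to one. The regret against the undominated rules is then $\frac12$. \qed
\end{exmp}

\begin{exmp}[Averaged nuisance rates do not give constants uniform in $\gamma$]\label{ex:rate}
Let $X$ be uniform on $[0,1]$ and let $S,D$ be fair bits, all independent. Let $Y(d)=dS$, $K=2$, $M=4$, $\delta=1/5$ and $\UF=\mathcal D$. Let $\Pi$ consist of the constant rules $0$ and $1$. The rule $1$ maximizes every weighted welfare, and $\mathcal D(1)=-1$, while $\mathcal D(0)=0$.

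Suppose that the learner returns the true $m$ and $e$, unless its first training observation has $X\le1/n$. In that case it changes $\hat m_{1,1}$ to $3$ and $\hat e$ to $1/4$. Averaged over the training data, both mean squares in Remark \ref{rem:rate} are $\mathcal O(1/n)$.

The learner errs for both folds with probability $n^{-2}$, independently of all the $(S_i,D_i)$. On this event the score is $0$ in group $0$, and it is $3-8D$, with mean $-1$, in group $1$. So $\widehat W_0(1)=0$, and $\widehat W_1(1)<0$ with conditional probability tending to one. Then $\hat\pi_\lambda=0$ for every $\lambda\ge0$. For large $n$, the regret thus equals $1$ with probability at least $n^{-2}/2$. Constants uniform in $\gamma$ would give, at $\gamma=n^{-3}$, regret $\mathcal O(\sqrt{\log(n)/n})$ with probability at least $1-2n^{-3}$, a contradiction. \qed
\end{exmp}

\end{document}
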